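\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Near-Linear Time Likelihood Computation for Phylogenetic Birth-And-Death Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a phylogenetic profile is the probability that a gene family, evolving by gain, loss and duplication, has the observed sizes at the leaves of a phylogeny. For $M$ observed genes on a tree with $n$ nodes and height $h$, the algorithm of Cs\H{u}r\"os and Mikl\'os takes on the order of $M^2h$ arithmetic operations, which is exponential in the number of digits of the counts. We compute the likelihood with relative error $2^{-b}$, deterministically, in $n\,(b+\beta+\log n+\log M)^{O(1)}$ bit operations, where $\beta$ measures the size of the model parameters in bits. The bound holds for every profile and for all heights and degrees, provided that no node has a single child and that every edge allows gain or duplication. Without these two conditions, the time is polynomial in $n$, $b$, $\beta$ and $\log M$.
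\end{abstract}

Cs\H{u}r\"os and Mikl\'os \cite{CM06,CM09} showed that the likelihood of a profile is computable with finitely many operations, although ancestral family sizes are unbounded. Their bound \cite[Theorem~7]{CM09} is $O\bigl(M^2h+c^*(Mh+n)\bigr)$ when nodes have at most $c^*$ children. The later algorithms of Cs\H{u}r\"os \cite{C22} are simpler and also give the gradient, but remain quadratic in~$M$. Truncation of the state space \cite{Hahn} and generating-function methods for related count models \cite{WS,WSS} also take time polynomial in the counts themselves. Saddlepoint formulas \cite{DHK} are fast for large counts, but their accuracy cannot be prescribed. Rebalancing the computation \cite{BSS} removes the height from update times, but keeps tables indexed by the states. Theorem~\ref{tm:main} below makes the dependence on $M$ polylogarithmic and removes the factors $h$ and~$c^*$.

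\section{Introduction}
Let $T$ be a phylogeny with root $\rho$ and $n\ge2$ nodes. Each node $x$ carries a random population count $\xi(x)$. On an edge $xy$, the population follows a linear birth-and-death process for time $t>0$, with loss rate $\mu>0$, duplication rate $\lambda\ge0$ and gain rate $\kappa\ge0$. All four numbers may depend on the edge, and different subtrees evolve independently given the count at their common parent. Put
\[
(p,q,r)=(\mu,\lambda,\kappa)\cdot\frac{1-e^{-(\mu-\lambda)t}}{\mu-\lambda e^{-(\mu-\lambda)t}},
\]
where the fraction means $t/(1+\lambda t)$ if $\lambda=\mu$. An individual at $x$ leaves offspring at $y$ with probability $1-p$. The transition probabilities $w[j|i]=\PP\{\xi(y)=j\mid\xi(x)=i\}$ are \cite[Theorem~2]{C22}
\begin{equation}\label{eq:w}
w[j|i]=H\sum_{s=0}^{\min\{i,j\}}\binom is p^{i-s}\bigl((1-p)(1-q)\bigr)^s\,\frac{\prod_{k=s}^{j-1}(r+qk)}{(j-s)!},
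\end{equation}
with $H=(1-q)^{r/q}$ if $q>0$, and $H=e^{-r}$ if $q=0$. As in \cite[Theorem~6]{CM09}, the root distribution $\gamma$ is Poisson, negative binomial or Bernoulli. In the first two cases, we write it as $\gamma(j)=w[j|0]$ for suitable $q$ and $r>0$.

A {\em profile} $\Phi$ assigns a count to each leaf, and $M$ is the sum of these counts. The {\em likelihood} $L$ is the probability that $\xi$ agrees with $\Phi$ at all the leaves. An edge with $q=r=0$ is a {\em pure-loss} edge. We call the model {\em proper} if it has no pure-loss edge and every inner node has at least two children. A proper model can thus mix gain-loss-duplication, gain-loss and duplication-loss edges freely.

Time is measured in bit operations on a random-access machine, and counts are written in binary. We are given an integer $\beta\ge1$ such that each of the numbers $p,1-p,q,1-q,r$, and each probability of a Bernoulli root, is either known to be zero or lies in $[2^{-\beta},2^\beta]$. We assume that $D$ digits of any of them can be produced in $(D+\beta)^{O(1)}$ time. For instance, edges whose rates and lengths are ratios of $k$-bit integers, with $(\lambda+\mu)t\le k$, meet these requirements with $\beta=O(k)$. For a target precision of $b\ge1$ bits, define
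\[
\ell=b+\beta+\lceil\log_2(n+M)\rceil .
\]
All implied constants are absolute.

\section{Bounded populations}
We first make the state space finite. Instead of cutting it off, we damp large counts by the factor
\[
\chi(j)=\prod_{k=0}^{j-1}\Bigl(1-\frac kN\Bigr),
\]
which vanishes for $j>N$. This is the factor that appears in Jensen polynomials \cite{RS}, and it preserves the real zeros needed in the next section. The likelihood is a sum of probabilities over the assignments $(j_x)$ of counts to all nodes that extend~$\Phi$. Let $\hat L$ be the same sum with each term multiplied by $\prod_x\chi(j_x)$.

\begin{lemma}\label{lm:damp}
There is an explicit $N_0$ such that $(1-2^{-b-3})L\le\hat L\le L$ for all $N\ge N_0$. It satisfies $\log N_0=O(n\ell)$ in general, and $\log N_0=O(\ell^2)$ in a proper model.
\end{lemma}

From now on, $N$ is the maximum of $N_0$, $2^\ell$ and a sufficiently large absolute constant. In particular, $N\ge4n$. Intervals of counts consist of integers.

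\section{Conditional likelihoods}
For an edge $xy$, define the matrix $W_y(i,j)=w[j|i]\chi(j)$ for $0\le i,j\le N$. The pruning recursion \cite{Fel} for $\hat L$ is
\begin{equation}\label{eq:prune}
C_y=\prod_{z\text{ child of }y}G_z,\qquad G_y=W_yC_y,\qquad \hat L=\sum_{j=0}^N\gamma(j)\chi(j)C_\rho(j),
\end{equation}
where the product is pointwise, and $C_y$ is the indicator of $\{\Phi(y)\}$ at a leaf. These vectors are too long to be written down. We show that their logarithms have short descriptions.

Let $\cR$ be the set of nonnegative vectors $C$ on $[0,N]$ for which $\sum_j\binom NjC(j)u^j$ has only real zeros or vanishes identically.

\begin{lemma}\label{lm:real}
The set $\cR$ is closed under pointwise products and under every $W_y$. It contains the indicators of single points, the vector $j\mapsto j+1$, and the vectors $j\mapsto\exp(-\alpha j^2+\alpha'j+\alpha'')$ with $\alpha\ge0$. In particular, it contains every $C_y$ and $G_y$.
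\end{lemma}

For a function $f$ on an interval $[o,N]$, write $\nabla f(i)=f(i)-f(i-1)$, with the convention $\nabla f(o)=f(o)$. Logarithms of nonnegative vectors are regarded as functions on their supports, and $\|\cdot\|$ is the maximum norm there.

\begin{lemma}\label{lm:slope}
The support of $G_y$ is an interval $\Omega_y=[o_y,N]$, and all $o_y$ are found in one postorder traversal. We have $\|\ln G_y\|\le N^3$, and $|\nabla\ln G_y(i)|\le3n\ln N$ for $i\ge o_y+2$. If the edge leading to $y$ is not pure-loss, then $|\nabla\ln(W_yC)(i)|\le3\ln N$ for every $i\ge2$ and every nonnegative $C\ne0$.
\end{lemma}

Call $f$ {\em smooth} on an interval if, for every $D\ge1$, it is within $2^{-D}$ of a polynomial of degree at most $c_1(D+\log_2N)$ there. The absolute constant $c_1$ is fixed by the proof of the next lemma.

\begin{lemma}\label{lm:smooth}
Let $e^f\in\cR$ have support $[o,N]$, and suppose that $|\nabla f|\le B$ on $[o+2,N]$, where $B\ge\ln N$. From $O(B\log N)$ adaptively chosen values of $f$, each with error at most $1/N$, one can compute a partition of $[o,N]$ into $O(B\log N)$ intervals on which $f$ is smooth.
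\end{lemma}

For a partition $\cJ$ of an interval into subintervals, let $V(\cJ,d)$ be the space of functions that agree with a real polynomial of degree at most $d$ on each part. A {\em spline} is such a function given by explicit rational polynomials. No continuity is required between its pieces. The {\em size} of a piece is the bit length of its list of coefficients.

\begin{lemma}\label{lm:tools}
Let $P$ be a spline with $m$ pieces. Each of the following can be computed in time $m$ times a polynomial in $D$, $\log N$ and the largest size of a piece.
\begin{enumerate}
\item[(a)] The sum and the maximum of $P$, and the intervals that form the set $\{P\ge t\}$, for a rational $t$ of at most $D$ bits.
\item[(b)] The value $\ln\sum_je^{P(j)}$, within $2^{-D}$.
\item[(c)] A spline for $1/P$ with relative error $2^{-D}$, if $1/2\le P\le2^D$.
\end{enumerate}
Furthermore, for all $\cJ$ and $d$, there is a linear interpolation operator $\cI=\cI_{\cJ,d}$ that fixes $V(\cJ,d)$ and satisfies $\|\cI f\|\le N\|f\|$. It reads $O(|\cJ|(d+1)^3)$ values of $f$, and turns rational values into a spline in polynomial time.
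\end{lemma}

It follows that
\begin{equation}\label{eq:leb}
\|\cI f-f\|\le(N+1)\operatorname{dist}\bigl(f,V(\cJ,d)\bigr).
\end{equation}
On the logarithmic scale, an edge acts by the operator
\[
(\cE_yf)(i)=\ln\sum_jW_y(i,j)e^{f(j)},
\]
where the sum runs over the domain of $f$. For functions with the same domain, $\|\cE_yf-\cE_yf'\|\le\|f-f'\|$.

\begin{lemma}\label{lm:eval}
For a spline $P$, any single finite value $(\cE_yP)(i)$ can be computed within $2^{-D}$ in the time stated in Lemma~\ref{lm:tools}. The same holds for $\ln\sum_j\gamma(j)\chi(j)e^{P(j)}$.
\end{lemma}

\section{Error propagation}
The lemmas above already give a polynomial-time algorithm, which interpolates $\ln G_y$ at each node. Every interpolation may amplify the inherited error, however, so the working precision must grow with the height. To reach near-linear time, we find Euclidean norms in which the linearized recursion is a contraction, and compress by orthogonal projection. The model is proper throughout this section.

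The norms come from a second, slightly tilted copy of the recursion. Let $\sigma=N^{-10}$. For $a\in\{0,1\}$, define
\begin{equation}\label{eq:tilt}
f_y^a=\sum_{z\text{ child of }y}g_z^a,\qquad g_y^a(i)=(\cE_yf_y^a)(i)+a\sigma(i+1),
\end{equation}
with $f_y^a=\ln C_y$ at a leaf. Thus $g_y^0=\ln G_y$. By Lemmas~\ref{lm:real} and~\ref{lm:slope}, both $g_y^0$ and $g_y^1$ satisfy the hypotheses of Lemma~\ref{lm:smooth} with $B=4\ln N$. For functions $\eps$ on $\Omega_y$, put
\[
\|\eps\|_y^2=\sum_{i\in\Omega_y}\frac{(\nabla\eps(i))^2}{\omega_y(i)},\qquad\text{where}\quad\omega_y=\frac{\nabla(g_y^1-g_y^0)}{\sigma}.
\]

The derivative of $\cE_y$ at $f$ is the stochastic matrix $K_f(i,j)=W_y(i,j)\,e^{f(j)-(\cE_yf)(i)}$. Therefore,
\begin{equation}\label{eq:mean}
\cE_yf'-\cE_yf=K[f,f'](f'-f),\qquad\text{where}\quad K[f,f']=\int_0^1K_{f+t(f'-f)}\,dt.
\end{equation}

\begin{lemma}\label{lm:contract}
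At every non-root node $y$, we have $\omega_y\ge1$, $\sum_i\omega_y(i)\le N^2$, $\|f_y^1-f_y^0\|\le N^{-8}$, and
\begin{equation}\label{eq:norms}
N^{-1}\|\eps\|\le\|\eps\|_y\le N\|\eps\|.
\end{equation}
If $z$ is a child of $y$, then $\bigl\|K[f_y^0,f_y^1]\,\eps\bigr\|_y\le\|\eps\|_z$ for every function $\eps$ on $\Omega_z$.
\end{lemma}

An orthogonal projection does not increase the error, but we can compute it only from samples. The samples must therefore resolve the inherited error as well as the true function. The next lemma shows that few samples suffice.

\begin{lemma}\label{lm:alias}
Let $y\ne\rho$ have a child $z$, and let $\cJ$ be a partition of $\Omega_z$. Let $\tilde f$ be a spline with $m$ pieces such that $\|\tilde f-f_y^0\|\le N^{-3}$. Suppose that $|\cJ|$, $d$ and the sizes of the pieces are $\ell^{O(1)}$. In $m\ell^{O(1)}$ time, one can compute a partition $\cF$ of $\Omega_y$ and a degree $d'$, with $|\cF|,d'\le\ell^{O(1)}$, such that
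\[
\operatorname{dist}\bigl(K_{f_y^0}P,\,V(\cF,d')\bigr)\le N^{-9}\|P\|\qquad\text{for all }P\in V(\cJ,d).
\]
\end{lemma}

\section{Algorithm}
Algorithm \textsc{LogLikelihood} makes one postorder traversal of a proper model. At each non-root node $y$, it stores a partition $\cJ_y$ and two splines $\tilde g_y^0,\tilde g_y^1\in V(\cJ_y,d)$ that approximate the functions in~\eqref{eq:tilt}. Following \cite{ST}, one child with the largest subtree is called {\em heavy} at each inner node, and the other children are {\em light}. Only the error from the heavy child is protected against amplification.

\begin{theorem}\label{tm:main}
There is a deterministic algorithm that, given any profile, decides whether $L=0$, and otherwise computes $\ln L$ within $2^{-b}$. With $\ell=b+\beta+\lceil\log_2(n+M)\rceil$, it takes
\begin{enumerate}
\item[(i)] $n\,\ell^{O(1)}$ bit operations in every proper model, whatever the height and the degrees;
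\item[(ii)] $(n\ell)^{O(1)}$ bit operations in every model.
\end{enumerate}
\end{theorem}

Since the profile must be read, bound (i) is optimal up to the factor $\ell^{O(1)}$. The error in $L$ is relative, so the guarantee also covers profiles with exponentially small likelihood. The exponents are large and have not been optimized, and we make no claim about practical speed. We do not know whether (i) extends to improper models.

\begin{center}\small
\fbox{\begin{minipage}{0.95\textwidth}
\textsc{LogLikelihood}\\
\textbf{Input:} a proper model, a profile $\Phi$, a precision $b$\\
Set $\delta=N^{-26-4\lceil\log_2n\rceil}$ and $d=\lceil c_1\log_2(N/\delta)\rceil$. Compute all $\Omega_y$.\\
\textbf{if} the supports of $\gamma$ and $C_\rho$ are disjoint \textbf{then} report $L=0$ and stop.\\
\textbf{for} each node $y\ne\rho$ in postorder \textbf{do} Lines 1--7, each for both $a=0$ and $a=1$:
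\begin{enumerate}\itemsep1pt
\item Set $\tilde f^a\leftarrow\ln C_y$ if $y$ is a leaf, and $\tilde f^a\leftarrow\sum_{z\text{ child of }y}\tilde g_z^a$ otherwise.
\item Let $\hat g^a(i)$ denote $(\cE_y\tilde f^a)(i)+a\sigma(i+1)$, evaluated on demand within $\delta$ (Lemma~\ref{lm:eval}).
\item Using $\hat g^0$ and $\hat g^1$, find a partition $\cJ_y$ of $\Omega_y$ on whose intervals both $g_y^0$ and $g_y^1$ are smooth (Lemma~\ref{lm:smooth}).
\item If $y$ is a leaf, set $(\cF,d')\leftarrow(\cJ_y,d)$. Otherwise, obtain $(\cF,d')$ from Lemma~\ref{lm:alias} with $\tilde f^0$, $\cJ_{z^*}$ and $d$, where $z^*$ is the heavy child; then refine $\cF$ by $\cJ_y$, and raise $d'$ to at least $d$.
\item Set $S^a\leftarrow\cI_{\cF,d'}\,\hat g^a$.
\item Compute a spline $R$ for $\sigma/\nabla(S^1-S^0)$ with relative error $N^{-6}$.
\item Find the $P\in V(\cJ_y,d)$ that minimizes $\sum_iR(i)\bigl(\nabla(P-S^a)(i)\bigr)^2$. Store it as $\tilde g_y^a$, after rounding the coefficients so that its values change by at most $\delta$.
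\end{enumerate}
\textbf{return} $\ln\sum_j\gamma(j)\chi(j)\exp\bigl(\sum_{z\text{ child of }\rho}\tilde g_z^0(j)\bigr)$, evaluated within $\delta$.
\end{minipage}}
\end{center}

The algorithm of \cite{CM09} obtains $L$ from the {\em conditional survival likelihoods} $L_x[m]$. Here $L_x[m]$ is the probability of the profile below $x$, given that exactly $m$ individuals at $x$ have descendants at the leaves. The index runs from $0$ to the total count $M_x$ observed below $x$. This table has more than $M$ entries, so our algorithm has to bypass it. For completeness, we record that routine use of the fast Fourier transform speeds up the exact computation of the whole table.

\begin{proposition}\label{pr:exact}
All conditional survival likelihoods can be computed exactly with $O\bigl(n+hM\log(M+2)\log(2c^*)\bigr)$ complex arithmetic operations, given roots of unity and $O(n)$ values of elementary functions.
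\end{proposition}

\section{Mathematical proofs}
\begin{proof}[Proof of Lemma~\ref{lm:damp}]
The upper bound is clear, so assume $L>0$. By~\eqref{eq:w},
\begin{equation}\label{eq:pos}
w[j|i]>0\quad\begin{cases}\text{always}&\text{if }r>0,\\ \text{exactly when }i\ge1\text{ or }j=0&\text{if }r=0<q,\\ \text{exactly when }j\le i&\text{if }r=q=0.\end{cases}
\end{equation}
Since $H\ge e^{-r/(1-q)}$, every positive $w[j|i]$ or $\gamma(j)$ with $i,j\le m$ and $m\ge1$ is at least
\begin{equation}\label{eq:low}
\exp(-4^\beta)\,2^{-4\beta m}/m!.
\end{equation}
Take an assignment of positive probability that extends $\Phi$, and cap its counts at $M+1$. By~\eqref{eq:pos}, its probability remains positive. Hence $L\ge e^{-Q}$ for an explicit integer $Q=2^{O(\ell)}$.

Let $k$ be the largest distance from a node to its nearest descendant leaf. Then $k\le n$, and $k\le\log_2n$ in a proper model. The individuals at a node $x$ have descendants at that leaf independently, each with probability at least $2^{-\beta k}$. If $\Phi$ is observed, at most $M$ of them do. Put $U=8(M+Q+b+n+4)2^{\beta k}$. By Chernoff's bound,
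\[
\PP\{\Phi\text{ is observed, and }\xi(x)>U\text{ for some }x\}\le n\exp(-U2^{-\beta k}/8)\le2^{-b-4}L.
\]
On the remaining assignments, $\prod_x\chi(j_x)\ge1-nU^2/N$. So $N_0=2^{b+4}nU^2$ works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:real}]
The Schur--Szeg\H{o} composition theorem \cite{RS} states that if $\sum_j\binom NjA_ju^j$ and $\sum_j\binom NjB_ju^j$ have only real zeros, and those of the second have one sign, then $\sum_j\binom NjA_jB_ju^j$ has only real zeros or vanishes. By Hurwitz's theorem, $\cR$ is closed under limits, which also takes care of degrees below $N$ and zeros at the origin. So $\cR$ is closed under products.

Point indicators and the vectors $e^{\alpha'j+\alpha''}$ clearly belong to $\cR$. So does $1+j/m$ for $m>0$, since its polynomial is $(1+u)^{N-1}(1+u+Nu/m)$. Finally, $e^{-\alpha j^2}$ is the limit of $\bigl((1+j/m)e^{-j/m}\bigr)^{\lfloor2\alpha m^2\rfloor}$ as $m\to\infty$.

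It remains to treat $W_y$. Let $\partial=d/du$ and $\Delta=qu\partial^2+r\partial$. The operator $\Delta$ sends $u^j/j!$ to $(r+q(j-1))u^{j-1}/(j-1)!$. So~\eqref{eq:w} gives, for every polynomial $P(u)=\sum_jA_ju^j/j!$,
\begin{equation}\label{eq:egf}
\sum_{i\ge0}\frac{u^i}{i!}\sum_jw[j|i]A_j=e^{pu}P^*(u),\qquad P^*(u)=H\cdot(e^\Delta P)\bigl((1-p)(1-q)u\bigr).
\end{equation}
The operator $e^\Delta$ preserves polynomials with nonnegative coefficients and only real zeros. This fact is known \cite{KW}, and its proof is short. Let $P$ be such a polynomial, not constant, and let $\operatorname{Im}u>0$. In
\[
\frac{P+\Delta P/m}{P'}=\frac P{P'}+\frac rm+\frac qm\cdot\frac{uP''}{P'},
\]
the first term has positive imaginary part. The last term has nonnegative imaginary part, because $uP''/P'$ is a sum of fractions $u/(u+t)$ with $t\ge0$. Hence $1+\Delta/m$ preserves the class, and so does $e^\Delta=\lim(1+\Delta/m)^m$.

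Now let $0\ne C\in\cR$ and $A_j=\chi(j)C(j)$. Then $P(u)=\sum_j\binom NjC(j)(u/N)^j$ has only real zeros, and so has $P^*$. By~\eqref{eq:egf},
\[
\sum_{i=0}^N\binom Ni(W_yC)(i)\,u^{N-i}=P^*(\partial)e^{p\partial}u^N=P^*(\partial)(u+p)^N.
\]
Each factor $\partial+t$ of $P^*(\partial)$ preserves real zeros, by Rolle's theorem. Thus $W_yC\in\cR$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:slope}]
The smallest point in the support of $C_y$ is $m=\Phi(y)$ at a leaf, and $m=\max_zo_z$ otherwise. In the three cases of~\eqref{eq:pos}, the support of $G_y$ is $[o_y,N]$ with $o_y=0$, $\min\{m,1\}$ and $m$, respectively. The bound $\|\ln G_y\|\le N^3$ follows from $G_y\le1$, from $\chi\ge e^{-N}$ on $[0,N]$, and from~\eqref{eq:low} for counts up to $N$.

Compare the sums~\eqref{eq:w} for $w[j|i]$ and $w[j|i-1]$. For $s<i$, the $s$-th term is multiplied by $pi/(i-s)\in[1/N,N]$. This gives all the lower bounds on the differences.

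Suppose that $q+r>0$ and $i\ge2$. The new term $s=i$ is at most $N/(r+q(i-1))\le N^2$ times the old term $s=i-1$. Hence $w[j|i]\le N^3w[j|i-1]$, which proves the last claim.

On a pure-loss edge, the new term contributes $(1-p)^i\chi(i)C_y(i)$ to $G_y(i)$. Let $i\ge o_y+2$. At a leaf, this contribution vanishes. At an inner node, it is at most $G_y(i-1)C_y(i)/C_y(i-1)$. By induction, $G_y(i)\le N^{3n_y}G_y(i-1)$, where $n_y$ is the number of nodes in the subtree of~$y$.
\end{proof}

Lemma~\ref{lm:smooth} depends on a general property of real-rooted polynomials. We prove it by the saddlepoint method \cite{Dan} at complex arguments. The idea of turning a zero-free region into a low-degree approximation of a logarithm is familiar from Barvinok's work \cite{Bar}.

\begin{lemma}\label{lm:saddle}
Let $\sum_je^{F(j)}u^j$ have degree at most $N$ and only real zeros. Suppose that $F$ is finite on $[j_0-1,j_1+1]$, and that
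\[
\nabla F(j_0)-\nabla F(j_1+1)\le c_0=1/5000.
\]
Then, for every $D\ge1$, $F$ is within $2^{-D}$ of a polynomial of degree $O(D+\log N)$ on $[j_0,j_1]$.
\end{lemma}
\begin{proof}
For real $s$, the distribution proportional to $e^{F(j)+sj}$ is that of a sum of independent Bernoulli variables. For $j\in[j_0,j_1]$, let $s_j$ be the value of $s$ at which its mean is $j$. When such a sum has an integer mean, the mean is a mode \cite{Dar}. Hence $-\nabla F(j)\le s_j\le-\nabla F(j+1)$, and so $0\le s_{j_1}-s_{j_0}\le c_0$.

After adding a linear function to $F$, we may assume that $s_{j_0}=0$ and $e^{F(j)}=\PP\{X=j\}$. Here $X$ is a Bernoulli sum with parameters $\pi_k$, mean $j_0$ and variance $v\le N$. Put $\tau=1/100$ and $\psi(s)=\ln\EE e^{s(X-j_0)}$. This function is analytic for $|s|\le2\tau$, where
\begin{equation}\label{eq:psi}
\psi''(s)=\sum_k\frac{\pi_k(1-\pi_k)e^s}{(1+\pi_k(e^s-1))^2},\qquad\text{and hence}\quad|\psi''(s)-v|\le v/10.
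\end{equation}
In particular, $j_1-j_0=\psi'(s_{j_1})\le1.1c_0v\le\tau v/40$. Let $c_2$ be a large constant. If $v\le c_2D$, the interval has $O(D)$ points and exact interpolation suffices. Assume therefore that $v>c_2D$.

Consider the entire function
\[
I(\zeta)=\frac1{2\pi\ii}\int_{-\ii\tau}^{\ii\tau}e^{\Psi(s)}ds,\qquad\Psi(s)=\psi(s)-\zeta s,
\]
on the disk $|\zeta|\le\tau v/20$. By~\eqref{eq:psi}, the map $s\mapsto s-(\psi'(s)-\zeta)/v$ is a contraction of the disk $|s|\le\tau/10$ into itself. Its fixed point $s_*$ depends continuously on $\zeta$ and satisfies $\Psi'(s_*)=0$. So, for $|s|\le2\tau$,
\begin{equation}\label{eq:quad}
\Psi(s)-\Psi(s_*)=\tfrac v2(s-s_*)^2(1+\vartheta(s)),\qquad|\vartheta(s)|\le1/10.
\end{equation}
Taking $s=0$ gives $|\Psi(s_*)|\le v\tau^2/100$.

Move the contour to the polygon through $-\ii\tau$, $s_*-\ii\tau$, $s_*+\ii\tau$ and $\ii\tau$. On the two short sides, \eqref{eq:quad} equals $-\frac v2\tau^2(1+\vartheta')$ with $|\vartheta'|\le1.1^3-1<1/3$, so its real part is at most $-v\tau^2/3$. On the long side, write $s=s_*+\ii t$. There,
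\[
\bigl|e^{\Psi(s)-\Psi(s_*)}-e^{-vt^2/2}\bigr|\le e^{-0.45vt^2}-e^{-vt^2/2},
\]
and the integral of the right side over $\mathbb R$ is below $0.06\sqrt{2\pi/v}$. As $v$ is large, we obtain
\[
I(\zeta)=\frac{e^{\Psi(s_*)}}{\sqrt{2\pi v}}\,(1+\vartheta''),\qquad|\vartheta''|\le1/2.
\]
Thus $I$ has an analytic logarithm of modulus at most $v\le N$ on the disk. On $|\zeta|\le\tau v/40$, the Taylor polynomial of degree $k$ approximates this logarithm within $N2^{-k}$.

Finally, $|\EE e^{\ii tX}|\le e^{-v(1-\cos t)}\le e^{-v\tau^2/3}$ for $\tau\le|t|\le\pi$. By Fourier inversion, $|e^{F(j)}-I(j-j_0)|\le e^{-v\tau^2/3}$. For $j\in[j_0,j_1]$, this is a relative error of at most
\[
2\sqrt{2\pi v}\,e^{-v\tau^2(1/3-1/100)}\le2^{-D-2}.
\]
The real part of the Taylor polynomial with $k=\lceil D+1+\log_2N\rceil$ has the required accuracy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:smooth}]
Let $F_0(j)=\ln\binom Nj$ and $F=f+F_0$. Define the {\em drop} of an interval $[j_0,j_1]$ as $\nabla F(j_0)-\nabla F(j_1+1)$. By Newton's inequalities, $f$ is concave. So the drop is nonnegative, and it is at least the corresponding quantity for $F_0$. Drops add over adjacent intervals, and the drop of $[o+2,N-1]$ is $O(B)$. Four values of $f$ determine a drop within $c_0/4$, since $N$ is large.

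Make $o$, $o+1$ and $N$ into singletons. Bisect $[o+2,N-1]$ recursively, stopping at singletons and at intervals whose estimated drop is at most $c_0/2$. An interval that is split has drop at least $c_0/4$, so $O(B)$ intervals are split on each of the $O(\log N)$ levels. A final interval is a singleton or has drop at most $c_0$. In the latter case, Lemma~\ref{lm:saddle} applies to both $F$ and $F_0$, and $f=F-F_0$ is smooth for a suitable~$c_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tools}]
Part (a) follows from the formulas for sums of powers and from real root isolation, applied to each piece.

For (b), subtract the maximum of $P$, so that the sum lies in $[1,N+1]$. Let $D'=D+4+\lceil\log_2(N+1)\rceil$. Discard the points where $P<-D'$. Elsewhere, replace the exponential by a Taylor polynomial of degree $O(D')$ with error $2^{-D'}$, and sum by (a). Rounding the contribution of each piece to $O(D')$ digits keeps the cost linear in $m$.

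For (c), cut the domain where $P$ crosses a power of two. On a part where $2^{k-1}\le P\le2^k$, truncate the series $1/P=2^{-k}\sum_{i\ge0}(1-2^{-k}P)^i$.

To define $\cI$, consider an interval $[j_0,j_1]\in\cJ$. If $j_1-j_0<16(d+1)^3$, read all the values and keep them as singleton pieces. Otherwise, choose integers in the interval within distance one of its $d+1$ Chebyshev nodes. Let a polynomial of degree at most $d$ have maximum modulus $A$ on the real interval, and $A'$ on the chosen integers. By Markov's inequality, its modulus at the Chebyshev nodes is at most $A'+2d^2A/(j_1-j_0)$. Each of its $d+1$ Chebyshev coefficients is at most twice this bound. Hence $A\le2(d+1)A'+A/4$, and so $A\le3(d+1)A'\le NA'$. Interpolation at the chosen integers is therefore well defined, with norm at most $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:eval}]
Call a function {\em tractable} if, for every $D$, a spline within $2^{-D}$ of it can be computed in $(D+\log N)^{O(1)}$ time. By Lemma~\ref{lm:tools}(b), it suffices to show that $\ln\chi$, $\ln\gamma$ and $j\mapsto\ln w[j|i]$ are tractable.

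Suppose that $q+r>0$. On each block $[2^m,2^{m+1})$, the Taylor series of $k\mapsto\ln(r+qk)$ about the midpoint converges with ratio at most $1/3$. Taking partial sums over $k$ shows that $\ln Z$ is tractable, where
\[
Z(j)=\prod_{k=1}^{j-1}(r+qk),\qquad j\ge1.
\]
The same argument applies to $\ln j!$, and therefore to $\ln\chi$ and $\ln\gamma$. If $i=0$ or the edge is pure-loss, then \eqref{eq:w} has at most one nonzero term, and we are done.

Assume now that $i\ge1$ and $q+r>0$. For $s\ge1$, the product in~\eqref{eq:w} is $Z(j)/Z(s)$, so the logarithm of the summand is tractable as a function of $s$. The term $s=0$ is treated separately. By Lemma~\ref{lm:tools}(b), we can thus compute the logarithm of any single transition probability.

The column $j\mapsto W_y(j,i)$ is the image of a point indicator under $W_y$. By Lemmas~\ref{lm:real}--\ref{lm:smooth} and interpolation, $j\mapsto\ln w[i|j]$ is tractable. Comparing the terms of~\eqref{eq:w} gives the reversibility relation
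\[
\frac{Z(i)}{i!\,p^i}\,w[j|i]=\frac{Z(j)}{j!\,p^j}\,w[i|j],\qquad i,j\ge1.
\]
Together with $w[0|i]=Hp^i$, it shows that $j\mapsto\ln w[j|i]$ is tractable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:contract}]
We combine the total positivity of birth-and-death processes \cite{KM} with the usual proof of the data-processing inequality for the $\chi^2$ divergence.

For $r>0$, \eqref{eq:w} is, up to positive row and column factors, a sum $\sum_s\alpha_s/\bigl((i-s)!(j-s)!\bigr)$ with $\alpha_s>0$. Here $1/k!=0$ for $k<0$. The matrix $\bigl(1/(i-s)!\bigr)$ has nonnegative $2\times2$ minors, because $1/k!$ is log-concave. By the Cauchy--Binet formula, so has $w$, and the case $r=0$ follows by continuity. Row and column scaling preserve this property. Therefore,
\[
K_f(i,j)K_f(i',j')\ge K_f(i,j')K_f(i',j)\qquad\text{for }i<i',\ j<j'.
\]
Summing over $j<k\le j'$ shows that the tail $\sum_{j\ge k}K_f(i,j)$ is nondecreasing in $i$.

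Let $\bar K=K[f_y^0,f_y^1]$, and let $t_k(i)=\sum_{j\ge k}\bar K(i,j)$. For a child $z$, define $A_z(i,k)=\nabla t_k(i)$ for $i\in\Omega_y$ and $k\in\Omega_z$. The rows of $\bar K$ are supported in $\Omega_z$, and $\eps(j)=\sum_{k\le j}\nabla\eps(k)$ there. Hence
\begin{equation}\label{eq:A}
\nabla(\bar K\eps)=A_z\nabla\eps,\qquad A_z\ge0,\qquad\sum_iA_z(i,k)=t_k(N)\le1.
\end{equation}

Put $u_y=(g_y^1-g_y^0)/\sigma$. By~\eqref{eq:tilt} and~\eqref{eq:mean}, $u_y(i)=i+1+\sum_z(\bar Ku_z)(i)$, where the sum is empty at a leaf. By induction,
\[
0\le u_y\le n_y(N+1)\qquad\text{and}\qquad\omega_y\ge1+\sum_zA_z\omega_z\ge1.
\]
Since $n(N+1)\le N^2$, we get $\sum_i\omega_y(i)=u_y(N)\le N^2$ and $\|f_y^1-f_y^0\|\le\sigma N^2$. The Cauchy--Schwarz inequality now gives $\|\eps\|\le\sum_i|\nabla\eps(i)|\le N\|\eps\|_y$. Conversely, $\|\eps\|_y\le2\sqrt{N+1}\,\|\eps\|$. This proves~\eqref{eq:norms}.

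For $\eps$ on $\Omega_z$, the Cauchy--Schwarz inequality also gives
\[
\frac{\bigl((A_z\nabla\eps)(i)\bigr)^2}{\omega_y(i)}\le\frac{(A_z\omega_z)(i)}{\omega_y(i)}\sum_kA_z(i,k)\frac{(\nabla\eps(k))^2}{\omega_z(k)}.
\]
The first factor on the right is at most one. Summing over $i$ and using~\eqref{eq:A} completes the proof.
\end{proof}

For Lemma~\ref{lm:alias}, we express splines through members of $\cR$. The construction discretizes an integral of Gaussians, a standard device for approximation by exponential sums \cite{BM}.

\begin{lemma}\label{lm:gauss}
Given $\cJ$ and $d\ge1$, one can compute an integer $D_\Gamma$ and a list $\Gamma$ of functions
\[
\phi(j)=\Bigl(\frac{j+1}{N+1}\Bigr)^ke^{-\alpha(j-\nu)^2},\qquad k\in\{0,1,\dotsc\},\quad\alpha>0,
\]
with the following property. Every $P\in V(\cJ,d)$ with $\|P\|\le1$ is within $N^{-10}$ of a combination $\sum_{\phi\in\Gamma}c_\phi\phi$ with $\sum|c_\phi|\le2^{D_\Gamma}$. The time, $D_\Gamma$, $|\Gamma|$ and the bit lengths of $k,\alpha,\nu$ are polynomial in $|\cJ|$, $d$ and $\log N$.
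\end{lemma}
\begin{proof}
Let $\nu\in[-\frac12,N+\frac12]$ be half an odd integer, and let $x=j-\nu$. Then $1/2\le|x|\le N+1$, and
\[
\sgn x=\frac{2x}{\sqrt\pi}\int_0^\infty e^{-t^2x^2}dt.
\]
Restricting the integral to $[2^{-D},2^D]$ changes the right side by $O(N2^{-D})$. Cut this range into $2D$ blocks $[t_0,2t_0]$. On the disk $|t-3t_0/2|\le t_0$, we have $|\arg t|<\pi/4$, so the integrand has modulus at most one. Its Taylor polynomial of degree $3D$ about $3t_0/2$ therefore has error at most $2^{-3D}$ on the block. Each Taylor coefficient is $e^{-9t_0^2x^2/4}$ times a polynomial in $x$. After integration, $\sgn x$ is within $O(N2^{-D})$ of a sum of $2D$ Gaussians with explicit polynomial factors. These factors have degree $O(D)$ and coefficients of modulus $2^{O(D^2)}$.

The indicator of $[j_0,j_1]$ is $\frac12\sgn(j-j_0+\frac12)-\frac12\sgn(j-j_1-\frac12)$. On each $J\in\cJ$, represent $P$ by a polynomial of degree at most $\min\{d,|J|-1\}$. By Lagrange's formula at consecutive integers, its coefficients and its values on $[0,N]$ have modulus $N^{O(d)}$. Multiply these polynomials by the approximate indicators, with $D$ a large multiple of $d\lceil\log_2N\rceil$. Then expand the polynomial factors in powers of $(j+1)/(N+1)$. The list of functions that can occur does not depend on $P$.
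\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:alias}]
Write $K=K_{f_y^0}$. Take $\Gamma$ from Lemma~\ref{lm:gauss}, and let $D=D_\Gamma+\lceil10\log_2N\rceil$. For $\phi\in\Gamma$, put
\[
\theta=\ln(K\phi)=\cE_y(f_y^0+\ln\phi)-\cE_yf_y^0.
\]
Since $0<\phi\le1$, the function $\theta$ is finite and nonpositive on $\Omega_y$. By Lemma~\ref{lm:real}, $\phi\in\cR$, so both terms on the right are logarithms of members of $\cR$. By Lemma~\ref{lm:slope}, they satisfy the hypotheses of Lemma~\ref{lm:smooth} with $B=3\ln N$, however narrow the Gaussian is.

The function $\ln\phi$ is tractable. Using $\tilde f$ in place of $f_y^0$, Lemma~\ref{lm:eval} evaluates both terms within $N^{-2}$ in $m\ell^{O(1)}$ time. We can therefore find a partition into $O(\log^2N)$ intervals on which both are smooth. Interpolation of degree $O(\log N)$ then gives a spline $\tilde\theta$ with $\|\tilde\theta-\theta\|\le1$. Refine the partition at the points where $\tilde\theta$ crosses the level $-D-1$.

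On the parts below that level, $0\le K\phi\le e^{-D}$, and the zero polynomial approximates $K\phi$. On the other parts, $-D-2\le\theta\le0$. There, take a polynomial of degree $O(D)$ within $2^{-D-3}$ of $\theta$, which exists by smoothness. Substitute it into a Taylor polynomial of the exponential that has degree $O(D)$ and error at most $2^{-D-1}$ on $[-D-3,1]$. The result has degree $O(D^2)$ and is within $2^{-D}$ of $K\phi$. These last polynomials need not be computed.

Let $\cF$ be the common refinement of the partitions for all $\phi\in\Gamma$, and let $d'=O(D^2)$ be the degree bound. As $K$ is stochastic, every $P\in V(\cJ,d)$ with $\|P\|\le1$ satisfies
\[
\operatorname{dist}\bigl(KP,V(\cF,d')\bigr)\le N^{-10}+2^{D_\Gamma-D}\le N^{-9}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
By Lemma~\ref{lm:damp}, $L=0$ exactly when $\hat L=0$, that is, when $\gamma$ and $C_\rho$ have disjoint supports. Otherwise, $|\ln L-\ln\hat L|\le2^{-b-2}$. By Lemma~\ref{lm:eval}, it then suffices to compute a spline within $N^{-2}$ of $\ln C_\rho$.

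\medskip\noindent{\em Part (ii).} For this part only, let $\delta=N^{-n-4}$, and define $d$ from $\delta$ as in the algorithm. At each $y\ne\rho$, execute Lines 1--3 for $a=0$ alone, with $B=3n\ln N$, and store $\tilde g_y^0=\cI_{\cJ_y,d}\,\hat g^0$. Let $E_y=\|\tilde g_y^0-\ln G_y\|$. As long as the values $\hat g^0$ are accurate enough for Lemma~\ref{lm:smooth}, \eqref{eq:leb} gives
\[
E_y\le N\Bigl(\delta+\sum_zE_z\Bigr)+(N+1)\delta .
\]
Unrolling over the subtree gives $E_y\le3nN^n\delta\le N^{-3}$. By induction, the values are always accurate enough, and the error at the root is at most $N^{-2}$. All partitions, degrees and bit lengths are polynomial in $n$ and $\log N=O(n\ell)$.

\medskip\noindent{\em Part (i), accuracy.} Consider \textsc{LogLikelihood}, and now let $E_y=\max_a\|\tilde g_y^a-g_y^a\|_y$. We prove by induction that $E_y\le N^{-21}$. Fix $y$ and $a$, and omit the superscript $a$ where possible. Write
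\[
\tilde f-f_y=\eps_*+\eps',\qquad E_*=E_{z^*},\qquad E'=\delta+\sum_{z\ne z^*}E_z,
\]
where $\eps_*=\tilde g_{z^*}-g_{z^*}$ is the error of the heavy child. At a leaf, $\eps_*=\eps'=0$ and $E_*=0$. By~\eqref{eq:norms}, $\|\eps_*\|\le NE_*$ and $\|\eps'\|\le NE'$, and the induction hypothesis gives $\|\tilde f-f_y\|\le N^{-19}$. So the hypotheses for Lines 3 and 4 hold. In particular, $g_y$ is within $\delta$ of some $g^\circ\in V(\cJ_y,d)\subseteq V(\cF,d')$.

Let $K=K_{f_y^0}$, $\bar K=K[f_y^0,f_y^1]$, $K'=K[f_y^a,\tilde f^a]$ and $\cI=\cI_{\cF,d'}$. Changing $f$ by at most $t$ changes each entry of $K_f$ by a factor in $[e^{-2t},e^{2t}]$. All the functions that occur in $\bar K$ and $K'$ are within $2N^{-8}$ of $f_y^0$. Hence $K'-K$ and $\bar K-K$ have operator norm $O(N^{-8})$ for $\|\cdot\|$.

By~\eqref{eq:mean}, $\hat g=g_y+K'(\eps_*+\eps')+\eta$ with $\|\eta\|\le\delta$. Since $S=\cI\hat g$,
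\begin{align*}
S-g_y-\bar K\eps_*={}&\cI(K'-K)\eps_*+(K-\bar K)\eps_*+(\cI K-K)\eps_*\\
&+\cI(K'\eps'+\eta)+(\cI g_y-g_y).
\end{align*}
The first two terms have maximum norm $O(N^{-6}E_*)$, and the last two have maximum norm $O(N^2E')$. For the third term, note that $\eps_*$ is within $\delta$ of $V(\cJ_{z^*},d)$. By Lemma~\ref{lm:alias} and~\eqref{eq:leb}, its maximum norm is at most $(N+1)\bigl(N^{-9}(NE_*+\delta)+\delta\bigr)$. Lemma~\ref{lm:contract} gives $\|\bar K\eps_*\|_y\le E_*$, and therefore
\begin{equation}\label{eq:S}
\|S-g_y\|_y\le\bigl(1+O(N^{-5})\bigr)E_*+O(N^3E').
\end{equation}

Next, consider the projection. We have $\|S^a-g_y^a\|\le N(N^{-19}+\delta)+(N+1)\delta=O(N^{-18})$ for both values of $a$. So $\nabla(S^1-S^0)/\sigma=\omega_y+O(N^{-8})$. Since $1\le\omega_y\le N^2$, Lemma~\ref{lm:tools}(c) applies in Line 6, and $R\,\omega_y=1+O(N^{-6})$ at every point. Line 7 thus applies a projection $\Pi$ onto $V(\cJ_y,d)$ that is orthogonal for a norm within a factor $1+O(N^{-6})$ of $\|\cdot\|_y$. Its operator norm for $\|\cdot\|_y$ is $1+O(N^{-6})$. Now
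\[
\Pi S-g_y=\Pi(S-g_y)+(\Pi-\mathrm{id})(g_y-g^\circ).
\]
The last term and the rounding contribute $O(N\delta)$. With~\eqref{eq:S}, and because $N$ exceeds a large constant, we conclude that
\begin{equation}\label{eq:rec}
E_y\le(1+N^{-4})E_{z^*}+N^4\Bigl(\delta+\sum_{z\ne z^*}E_z\Bigr).
\end{equation}

A downward path enters at most $\log_2n$ light children, since each of them at least halves the size of the subtree. Unrolling~\eqref{eq:rec} over the subtree of $y$ gives
\[
E_y\le n\cdot N^4\delta\cdot(1+N^{-4})^n\cdot N^{4\log_2n}\le N^{5+4\log_2n}\,\delta\le N^{-21}.
\]
This completes the induction. By~\eqref{eq:norms}, the error in $\ln C_\rho$ is at most $N^{-19}$.

\medskip\noindent{\em Part (i), time.} Here $\log N=O(\ell^2)$, $d=O(\log n\log N)$, and $|\cJ_y|=O(\log^2N)$ at every node. The stored splines have values of modulus $O(N^3)$. On each $J\in\cJ_y$, we use degree at most $\min\{d,|J|-1\}$, so that the coefficients have modulus $N^{O(d)}$. We round them to multiples of the largest power of two below $\delta N^{-d-1}$. The stored data therefore have length $\ell^{O(1)}$, with the same bound at all depths.

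Let $y$ have $c$ children. Line 1 sorts their breakpoints and adds the splines in one sweep, which produces $(c+1)\ell^{O(1)}$ pieces of size $\ell^{O(1)}$. Lines 3--5 make $\ell^{O(1)}$ evaluations, because only the partition of the heavy child enters Line~4. Each evaluation costs $(c+1)\ell^{O(1)}$. Line 6 takes $\ell^{O(1)}$ time. Line 7 solves a positive definite rational system of dimension $\ell^{O(1)}$, whose entries are computed exactly by Lemma~\ref{lm:tools}(a). The numbers $c+1$ sum to less than $2n$, so the total is $n\ell^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:exact}]
No damping is used here. Say that a sequence has {\em type} $(\alpha,m)$, where $\alpha>0$, if its exponential generating function is $e^{\alpha u}P(u)$ with $\deg P\le m$. Equivalently, its $i$-th term is $\alpha^i$ times a polynomial in $i$ of degree at most $m$. The pointwise product of sequences of types $(\alpha,m)$ and $(\alpha',m')$ has type $(\alpha\alpha',m+m')$. Its polynomial is found with three multiplications of series truncated at degree $m+m'$: expand both sequences, and multiply the generating function of their product by $e^{-\alpha\alpha'u}$.

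Let $\epsilon_y$ be the probability that an individual at $y$ has no descendants at the leaves. By \cite[Lemmas 2--4]{CM09}, the number of individuals at $y$ that do have such descendants, given $\xi(x)=i$ at the parent, has distribution~\eqref{eq:w} with parameters
\[
p'=\frac{p(1-\epsilon_y)+(1-q)\epsilon_y}{1-q\epsilon_y},\qquad(q',r')=(q,r)\,\frac{1-\epsilon_y}{1-q\epsilon_y},
\]
and $\epsilon_x$ is the product of the values $p'$ over the children of $x$.

Apply~\eqref{eq:egf} with these parameters and $A_j=L_y[j]$. It shows that the probability of the profile below $y$, as a function of $\xi(x)$, has type $(p',M_y)$. For $s\ge1$, the coefficient of $u^s/s!$ in $e^\Delta P$ is $Z(s)^{-1}\sum_jA_jZ(j)/(j-s)!$, so one polynomial multiplication gives all of these coefficients. The constant term is summed directly. On a pure-loss edge, $\Delta=0$ and there is nothing to compute.

Multiply the sequences of the $c$ children of $x$ in a balanced order. The product is the probability of the profile below $x$ given $\xi(x)$, and its polynomial is $\sum_m(1-\epsilon_x)^mL_x[m]u^m/m!$. The cost at $x$ is $O\bigl(c+M_x\log(M+2)\log(2c)\bigr)$. The claim follows from $\sum_xM_x\le(h+1)M$.
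\end{proof}

\section{Posterior family sizes at ancestors}
The same algorithm answers questions about ancestral gene content.

\begin{corollary}
Consider a proper model and a profile with $L>0$. For an inner node $x$ and an interval $J$, the posterior probability that $\xi(x)\in J$ can be computed within $2^{-b}$ in $n\ell^{O(1)}$ bit operations, apart from reading~$J$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lm:damp}, damping changes any posterior probability by at most $2^{-b-3}$. The explicit construction in Lemma~\ref{lm:gauss} approximates the indicator of $J$ on $[0,N]$ by $\sum c_\phi\phi$, within $N^{-10}$. The damped posterior mean of $\phi(\xi(x))$ is $\hat L^\phi/\hat L\le1$, where $\hat L^\phi$ is obtained by replacing $C_x$ with $\phi C_x$ in~\eqref{eq:prune}.

To compute $\ln\hat L^\phi$, add $\ln\phi$ to both $f_x^0$ and $f_x^1$, and add a spline within $\delta$ of $\ln\phi$ to their approximations. Since $\phi$ is positive and belongs to $\cR$, the supports, the slope bounds and Lemmas~\ref{lm:contract} and~\ref{lm:alias} are unaffected. The extra error is absorbed into $E'$, and the stored values still have $\ell^{O(1)}$ bits. The error bound obtained from~\eqref{eq:rec} is proportional to $\delta$. So, after dividing $\delta$ by $2^{D_\Gamma}$, we obtain each ratio $\hat L^\phi/\hat L$ within $2^{-D_\Gamma}/N$. There are $\ell^{O(1)}$ ratios, and their combination with the coefficients $c_\phi$ has the required accuracy.
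\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bar} A. Barvinok. {\em Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{BM} G. Beylkin and L. Monz\'on. On approximation of functions by exponential sums. {\em Appl. Comput. Harmon. Anal.} 19:17--48, 2005.
\bibitem{BSS} D. Bryant, C. Scornavacca and D. Swofford. LvD: a new algorithm for computing the likelihood of a phylogeny. arXiv:2601.19064, 2026.
\bibitem{C22} M. Cs\H{u}r\"os. Gain-loss-duplication models on a phylogeny: exact algorithms for computing the likelihood and its gradient. arXiv:2107.11440, 2021.
\bibitem{CM06} M. Cs\H{u}r\"os and I. Mikl\'os. A probabilistic model for gene content evolution with duplication, loss, and horizontal transfer. In {\em Proc. RECOMB}, 2006. arXiv:q-bio/0509037.
\bibitem{CM09} M. Cs\H{u}r\"os and I. Mikl\'os. Mathematical framework for phylogenetic birth-and-death models. arXiv preprint, February 2009.
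\bibitem{Dan} H. E. Daniels. Saddlepoint approximations in statistics. {\em Ann. Math. Statist.} 25:631--650, 1954.
\bibitem{Dar} J. N. Darroch. On the distribution of the number of successes in independent trials. {\em Ann. Math. Statist.} 35:1317--1321, 1964.
\bibitem{DHK} A. C. Davison, S. Hautphenne and A. Kraus. Parameter estimation for discretely observed linear birth-and-death processes. {\em Biometrics} 77:186--196, 2021.
\bibitem{Fel} J. Felsenstein. Maximum likelihood and minimum-steps methods for estimating evolutionary trees from data on discrete characters. {\em Syst. Zool.} 22:240--249, 1973.
\bibitem{Hahn} M. W. Hahn, T. De Bie, J. E. Stajich, C. Nguyen and N. Cristianini. Estimating the tempo and mode of gene family evolution from comparative genomic data. {\em Genome Res.} 15:1153--1160, 2005.
\bibitem{KM} S. Karlin and J. McGregor. Coincidence properties of birth and death processes. {\em Pacific J. Math.} 9:1109--1140, 1959.
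\bibitem{KW} Yu. Kozitsky and L. Wo{\l}owski. Laguerre entire functions and related locally convex spaces. arXiv:math/9812111, 1998.
\bibitem{RS} Q. I. Rahman and G. Schmeisser. {\em Analytic Theory of Polynomials}. Oxford University Press, 2002.
\bibitem{ST} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. {\em J. Comput. System Sci.} 26:362--391, 1983.
\bibitem{WS} K. Winner and D. Sheldon. Probabilistic inference with generating functions for Poisson latent variable models. In {\em Advances in Neural Information Processing Systems}, pages 2640--2648, 2016.
\bibitem{WSS} K. Winner, D. Sujono and D. Sheldon. Exact inference for integer latent-variable models. In {\em Proc. ICML}, 2017.
\end{thebibliography}
\end{document}
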